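\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RoA}{\mathcal{X}_{\mathrm{RoA}}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Converse theorems for\\ Koopman-based feedback design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman-based feedback design lifts a nonlinear system to a bilinear surrogate with a proportionally bounded residual and solves a linear matrix inequality (LMI). Feasibility implies exponential stability. We prove converse theorems for smooth control-affine systems in continuous time, without an invariant dictionary and with residual bounds that hold for all input values.
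Under the quadratic residual bound encoded in the LMI, every smooth exponentially stabilizing feedback arises from a solution of the LMI for some surrogate, and any compact subset of its basin can be certified.
Under the stronger additive bound this fails. If the origin is open-loop unstable, no certified region contains a zero of the input matrix, whichever dictionary is used.
Two modifications make every smoothly stabilizable compact set certifiable under the additive bound. The first adds an integrator to each input, after which a linear surrogate suffices. The second keeps the feedback static and uses a different LMI, in which a linear equality constraint handles the bilinear term. It requires a backward complete drift and independent input vector fields at the origin.
In all three converse theorems, the residual constant is arbitrarily small and the number of observables depends only on the state and input dimensions. These are existence results: the surrogates are built from a stabilizing feedback and are not least-squares estimates.
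\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Koopman operator~\cite{koopman} describes nonlinear dynamics by their linear action on observables. For control-affine systems, a finite dictionary of observables leads to a bilinear surrogate, which is usually fitted by extended dynamic mode decomposition (EDMD)~\cite{edmd}. Str\"asser, Schaller, Worthmann, Berberich, and Allg\"ower~\cite{source} turned such surrogates into a design method with guarantees. They bound the residual in proportion to the lifted state and the input, and they treat both the residual and the bilinear term as uncertainties. The resulting linear matrix inequality (LMI) yields a controller and a region of attraction (RoA) for the nonlinear system. The method has since been extended to sampled data~\cite{safedmd}, sum-of-squares programs~\cite{sos}, and set-membership descriptions~\cite{xie}; see the surveys~\cite{overview,sattar}.

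All of these guarantees are conditional on the feasibility of a convex program. They do not say which nonlinear systems admit a dictionary that makes the program feasible. The dependence of feasibility on the structure of the system is raised as an open topic in~\cite{sos}, and several recent results give reason for doubt. An exact bilinear embedding forces the Lie algebra of the system to be finite dimensional~\cite{katayama}. An exact linear embedding that contains the state forces a system with a mild controllability property to be affine~\cite{heeg}; see also~\cite{shang}. A homogeneous single-input bilinear model has a quadratic control Lyapunov function only if a constant input stabilizes it~\cite{hanna}.

The known positive results are of a different kind. Stable autonomous systems can be linearized on their basins~\cite{lan}. Yi and Manchester~\cite{yi}, whose work is closest in spirit to the present one, prove that contraction is equivalent to the existence of a stable Koopman lifting. For controlled systems, they show that a stabilizable lifting implies a control contraction metric. In~\cite{abuduweili}, matching the surrogate to the linearization gives local stability. We are not aware of a result that leads from stabilizability of a general nonlinear system on a prescribed compact set to a feasible Koopman-based design.

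This paper provides such results for smooth control-affine systems. Stabilizability always refers to smooth feedback with a Hurwitz closed-loop Jacobian, and residual bounds are required for all input values. Two forms of the bound occur in~\cite{source}: an additive one, which is derived from data, and a weaker quadratic one, which is all that the LMI uses. We prove the following.
\begin{enumerate}
\item Under the quadratic bound, \emph{every} stabilizing feedback arises from a solution of the LMI of~\cite{source} for some surrogate, and the RoA contains any prescribed compact subset of its basin (Theorem~\ref{thm:quadratic}).
\item Under the additive bound, this LMI faces a geometric obstruction that no dictionary removes. For an open-loop unstable origin, the RoA cannot contain a zero of the input matrix (Theorem~\ref{thm:obstruction}).
\item With one integrator per input, the same LMI certifies every stabilizable compact set under the additive bound. The surrogate is linear, and its residual is an arbitrarily small fraction of what the LMI tolerates (Theorem~\ref{thm:dynamic}).
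\item A modified LMI certifies every stabilizable compact set under the additive bound by static feedback, provided that the drift is backward complete and the input vector fields are independent at the origin (Theorem~\ref{thm:static}).
\end{enumerate}
In the three converse theorems, the residual constant can be arbitrarily small. For $n$ states and $m$ inputs, at most $(m+3)(2n+2m+1)$ observables are needed. Alternatively, a suitable basis of the polynomials of any sufficiently large degree can be used (Corollary~\ref{cor:polynomial}).

Like converse Lyapunov theorems, these results describe the reach of a class of certificates. They do not provide an algorithm, and they do not claim that EDMD finds the surrogate. The proofs draw on several classical ideas: eigenfunctions built by transport along the flow~\cite{lan,korda}, two-time-scale Lyapunov arguments~\cite{khalil}, high-gain backstepping~\cite{teel}, and damping control~\cite{jq,sepulchre}.

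Section~\ref{sec:prelim} introduces the surrogates and the two LMIs. Section~\ref{sec:quadratic} treats the quadratic bound, Section~\ref{sec:geometry} the obstruction, and Section~\ref{sec:additive} the additive bound. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\emph{Notation:}
Norms are Euclidean or spectral, $(a,b)$ is a stacked vector, and $\He(M)=M+M^\top$. Smooth means $\mathcal C^\infty$. Smooth functions constructed near a compact set are tacitly extended to the whole space. We fix smooth functions $\varphi:\R^k\to[0,1]$ with $\varphi(x)=1$ for $\|x\|\le1$ and $\varphi(x)=0$ for $\|x\|\ge2$, and set $\bar\varphi_\sigma(x)=1-\varphi(x/\sigma)$. Then $\|D^j\bar\varphi_\sigma(x)\|\le C\|x\|^{-j}$ for $j\le2$, uniformly in $\sigma>0$. Inside proofs, $C$ denotes a constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}

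\subsection{Problem setting}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $G=[g_1\ \cdots\ g_m]$ are smooth and $f(0)=0$. For an observable $\psi$, let $\cL_f\psi=D\psi\,f$ and $\cL_G\psi=D\psi\,G$. The Koopman generator for the input value $u$ is $\cL^u\psi=\cL_f\psi+(\cL_G\psi)u$.

A smooth map $\kappa:\R^n\to\R^m$ with $\kappa(0)=0$ is called a \emph{stabilizing feedback} if the Jacobian of $f+G\kappa$ at the origin is Hurwitz. We denote the basin of attraction by $\cB_\kappa$. Throughout, $\bbK\subset\R^n$ is nonempty and compact. The system is \emph{stabilizable on $\bbK$} if $\bbK\subset\cB_\kappa$ for some stabilizing feedback. We ask whether this property can always be established by a Koopman-based design.

\subsection{Surrogate models and their certificates}

Let $\bbX\supset\bbK$ be a compact neighborhood of the origin, not necessarily convex. A \emph{surrogate} consists of a smooth lifting $\Phi:\R^n\to\R^N$, whose first $n$ entries are $x$ and which satisfies $\Phi(0)=0$, and of matrices $B_0\in\R^{N\times m}$ and $A,B_1,\dots,B_m\in\R^{N\times N}$. With $B(z)=B_0+[B_1z\ \cdots\ B_mz]$, its residual is
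\[
r(x,u)=\cL^u\Phi(x)-A\Phi(x)-B(\Phi(x))u.
\]
For $c_r>0$, we consider the \emph{additive bound}
\begin{equation}\label{eq:add}
\|r(x,u)\|\le c_r(\|\Phi(x)\|+\|u\|)
\end{equation}
and the \emph{quadratic bound}
\begin{equation}\label{eq:quad}
\|r(x,u)\|^2\le 2c_r^2(\|\Phi(x)\|^2+\|u\|^2).
\end{equation}
The first implies the second, and the design in~\cite{source} uses~\eqref{eq:add} only through~\eqref{eq:quad}. There, the bound is stated on a compact input set. Since the LMIs do not limit the input, we require both bounds on $\bbX\times\R^m$. This makes the converse theorems stronger, whereas it is a hypothesis in Theorem~\ref{thm:obstruction}.

The \emph{robust design} fixes $Z\succ0$ and seeks $P\succ0$, $L\in\R^{m\times N}$, and $\tau,\lambda>0$ such that
\begin{equation}\label{eq:robust}
\begin{gathered}
\He(AP+B_0L)+\tau I+\tfrac{2c_r^2}{\tau}(P^2+L^\top L)\\
+\tfrac1\lambda L^\top L+\lambda\textstyle\sum_{i=1}^mB_iZB_i^\top\prec0,\qquad P\preceq Z.
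\end{gathered}
\end{equation}
Up to Schur complements, these are the LMIs of~\cite[Thm.~7]{source} with $Q_z=-Z^{-1}$, $S_z=0$, $R_z=\nu=1$, $L_w=0$, and $\Lambda=\lambda I$. Feasibility of~\eqref{eq:robust} therefore implies feasibility of the general LMIs in that theorem.

We also introduce a \emph{lossless design}. It seeks $P\succ0$, $L$, and $\tau_1,\tau_2>0$ such that
\begin{equation}\label{eq:lossless}
\begin{gathered}
\He(AP+B_0L)+(\tau_1+\tau_2)I+\tfrac{c_r^2}{\tau_1}P^2+\tfrac{c_r^2}{\tau_2}L^\top L\prec0,\\
\He(B_iP)=0,\qquad i=1,\dots,m.
\end{gathered}
\end{equation}
By a Schur complement, this is again a semidefinite program.

A solution of either design defines
\begin{gather*}
\mu(x)=LP^{-1}\Phi(x),\qquad V(x)=\Phi(x)^\top P^{-1}\Phi(x),\\
\RoA=\{x\in\bbX\mid V(x)\le1\}.
\end{gather*}
We say that the solution \emph{certifies $\bbK$} if
\begin{equation}\label{eq:certify}
\max_{\bbK}V<1<\min_{\partial\bbX}V.
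\end{equation}
The first case of the next result is due to~\cite{source}.

\begin{proposition}\label{prop:sound}
Suppose that~\eqref{eq:quad} and~\eqref{eq:robust} hold, or that~\eqref{eq:add} and~\eqref{eq:lossless} hold. If the solution certifies $\bbK$, then $\mu$ is a stabilizing feedback and $\bbK\subset\RoA\subset\cB_\mu$.
\end{proposition}
\begin{proof}
Let $x\in\RoA$, $\xi=P^{-1}\Phi(x)$, and $u=L\xi$. Then
\[
\dot V=\xi^\top\He(AP+B_0L)\xi+2\textstyle\sum_iu_i\xi^\top B_i\Phi+2\xi^\top r.
\]
In the first case, $\Phi^\top Z^{-1}\Phi\le1$, so that
\begin{equation}\label{eq:young}
\begin{aligned}
2u_i\xi^\top B_i\Phi&\le\tfrac1\lambda u_i^2+\lambda\xi^\top B_iZB_i^\top\xi,\\
2\xi^\top r&\le\tau\|\xi\|^2+\tfrac{2c_r^2}\tau(\|P\xi\|^2+\|L\xi\|^2).
\end{aligned}
\end{equation}
In the second case, $\xi^\top B_i\Phi=\xi^\top B_iP\xi=0$ and
\[
2\xi^\top r\le(\tau_1+\tau_2)\|\xi\|^2+\tfrac{c_r^2}{\tau_1}\|P\xi\|^2+\tfrac{c_r^2}{\tau_2}\|L\xi\|^2.
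\]
Either way, $\dot V\le-aV$ on $\RoA$ for some $a>0$. By~\eqref{eq:certify}, this set is positively invariant. Since $V$ is bounded above and below by positive multiples of $\|x\|^2$ on $\bbX$, solutions in $\RoA$ decay exponentially. Hence the closed-loop Jacobian is Hurwitz~\cite[Ch.~4]{khalil}.
\end{proof}

\section{A converse theorem for the robust design}\label{sec:quadratic}

The bounds~\eqref{eq:add} and~\eqref{eq:quad} have a single constant and no weights. We first show that arbitrary weights can be absorbed into a larger dictionary. We then construct a weighted model for a given feedback.

\subsection{Reformulation in terms of a weighted model}

A \emph{weighted model} consists of a smooth map $\Psi:\R^n\to\R^p$ with
\begin{equation}\label{eq:separate}
\Psi(0)=0,\qquad\max_{\bbK}\|\Psi\|<\min_{\partial\bbX}\|\Psi\|,
\end{equation}
matrices $\bar A,\bar B,\bar K$, skew-symmetric matrices $S_i$, and invertible weights $E,W\in\R^{p\times p}$. Its residual $\bar d(x,u)$ is defined by
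\begin{equation}\label{eq:weighted}
\cL^u\Psi=\bar A\Psi+\bar Bu+\textstyle\sum_iu_iS_i\Psi+E\bar d.
\end{equation}

\begin{lemma}\label{lem:absorb}
Let $\gamma_1,\gamma_2>1$ satisfy $\gamma_1^{-1}+\gamma_2^{-1}=1$. Suppose that a weighted model satisfies
\begin{multline}\label{eq:core}
\He(\bar A+\bar B\bar K)+\bar\tau^{-1}EE^\top\\
+\bar\tau\gamma_1W^\top W+\bar\tau\gamma_2\bar K^\top\bar K\prec0
\end{multline}
for some $\bar\tau>0$, and let $\delta>0$. Then, for every sufficiently small $c_r>0$, there is a surrogate with $N=(m+3)(n+p)$ and $\Phi=(x,W\Psi,\dots)$ such that
\begin{equation}\label{eq:absorbed}
\|r\|^2\le c_r^2\big(\|\bar d\|^2+5\gamma_1\|x\|^2+\delta^2\|u\|^2\big)
\end{equation}
on $\bbX\times\R^m$, and such that the following statements hold.
\begin{enumerate}
\item[(a)] A solution of~\eqref{eq:lossless} certifies $\bbK$ and has $\mu=\bar K\Psi$.
\item[(b)] If all $S_i$ vanish and $\gamma_1=\gamma_2=2$, the same $P$ and $L$ solve~\eqref{eq:robust} with $Z=P$.
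\item[(c)] If, in addition, $G$ and $\cL_G\Psi$ are constant on $\bbX$, one can take $N=3(n+p)$ and $B_1=\dots=B_m=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lifting will contain two copies of $\Psi$, one scaled by each weight. Fast auxiliary dynamics keep the copies together. Choose $\beta\in(0,1]$ such that~\eqref{eq:core} remains true with $(1+\beta)\gamma_1$ in place of $\gamma_1$, and let $k=\bar\tau\gamma_1(1+\beta^{-1})$.

\textit{Part I: The surrogate.}
Let $\chi=(x,W\Psi)$ and $b_i=\cL_{g_i}\chi(0)$. Define $\rho=(\rho^x,\rho^0,\dots,\rho^m)$ by
\[
\rho^x=2\sqrt{\gamma_1}\,x,\quad\rho^0=\nu\cL_f\chi,\quad\rho^i=\nu(\cL_{g_i}\chi-b_i).
\]
These functions are smooth and vanish at the origin. We can thus fix $\nu>0$ such that $\|\rho\|^2\le(4\gamma_1+\frac12)\|x\|^2$ on $\bbX$. For $\omega>0$, set
\begin{equation}\label{eq:lifting}
\Phi=\big(\chi,\ c_rE^{-1}\Psi,\ c_r\rho/\omega\big).
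\end{equation}
This vector has $(m+3)(n+p)$ entries.

To specify the matrices, we regard $\chi,z,\rho$ as independent linear coordinates on $\R^N$ through~\eqref{eq:lifting}, with $z$ in the place of $\Psi$. Another set of coordinates is $(w,q)$, where
\[
w=(z,\rho),\qquad q=\chi-\big(\rho^x/(2\sqrt{\gamma_1}),\,Wz\big).
\]
Note that $q=0$ on the image of the lifting. For $\epsilon>0$, consider
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\chi&=-kq/\epsilon+\rho^0/\nu+\textstyle\sum_iu_i(b_i+\rho^i/\nu)+c_rd_1,\\
\dot z&=\bar Az+\bar Bu+\textstyle\sum_iu_iS_iz+Ed_2,\\
\dot\rho&=\omega(-\rho+d_3).
\end{aligned}
\end{equation}
In the coordinates~\eqref{eq:lifting}, this is a bilinear system with residual $c_rd$, where $d=(d_1,d_2,d_3)$. Along~\eqref{eq:plant}, it holds with
\[
d_1=0,\qquad d_2=\bar d,\qquad d_3=\rho+\cL^u\rho/\omega.
\]
Since $\|\cL^u\rho\|\le C(\|x\|+\|u\|)$, the bound~\eqref{eq:absorbed} holds for all large $\omega$.

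Define the positive definite quadratic form
\[
\cV=\|z\|^2+\tfrac{\bar\tau}{\omega}\|\rho\|^2+\epsilon\|q\|^2=:w^\top\Pi_ww+\epsilon\|q\|^2.
\]
On the image of the lifting, $\cV=\|\Psi\|^2+O(1/\omega)$. By~\eqref{eq:separate}, we can fix a large $\omega$ and a level $\ell$ such that~\eqref{eq:absorbed} holds and $\max_{\bbK}\cV<\ell<\min_{\partial\bbX}\cV$. These choices do not depend on $\epsilon$ or $c_r$.

\textit{Part II: The bilinear terms.}
In~\eqref{eq:model}, the bilinear term with $u_i$ contributes $u_i(S_iz,0)$ to $\dot w$ and $u_iN_iw$ to $\dot q$, where $N_iw=\rho^i/\nu-(0,WS_iz)$. We add
\[
-\epsilon\textstyle\sum_iu_i\Pi_w^{-1}N_i^\top q
\]
to $\dot w$ and adjust $\dot\chi$ so that $\dot q$ is unchanged. The added terms vanish for $q=0$ and hence do not change the residual. The bilinear terms now cancel in $\dot\cV$. This defines the surrogate. Writing $\cV=\Phi^\top\Pi\Phi$, we have $\He(\Pi B_i)=0$ for $i\ge1$.

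\textit{Part III: The matrix inequality.}
Set $u=\bar Kz=:K\Phi$. Then
\[
F=\dot\cV+\bar\tau\big(\gamma_1\|\Phi\|^2+\gamma_2\|u\|^2-\|d\|^2\big)
\]
is a quadratic form in $(z,\rho,q,d)$. Apart from $-kq/\epsilon$, the linear terms in $\dot q$ have bounded coefficients as $(\epsilon,c_r)\to0$. In this limit, they contribute $-2k\|q\|^2$ to $\dot\cV$, and $\|\Phi\|^2$ tends to $\|\chi\|^2$. Moreover,
\[
\|\chi\|^2\le(1+\beta)\Big(\|Wz\|^2+\tfrac{1}{4\gamma_1}\|\rho\|^2\Big)+(1+\beta^{-1})\|q\|^2.
\]
Therefore, $F$ converges to a form that is bounded above by
\begin{align*}
&2z^\top\big((\bar A+\bar B\bar K)z+Ed_2\big)\\
&+\bar\tau\big((1+\beta)\gamma_1\|Wz\|^2+\gamma_2\|\bar Kz\|^2-\|d_2\|^2\big)\\
&-\bar\tau\big(\|\rho-d_3\|^2+\tfrac12\|\rho\|^2+\|d_1\|^2\big)-k\|q\|^2.
\end{align*}
The first two lines are negative definite in $(z,d_2)$ by the choice of $\beta$. The last line is negative definite in the remaining variables. Hence $F$ is negative definite for all small $\epsilon$ and $c_r$. Maximizing over $d$ gives
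\[
\He\big(\Pi(A+B_0K)\big)+\tfrac{c_r^2}{\bar\tau}\Pi^2+\bar\tau\gamma_1I+\bar\tau\gamma_2K^\top K\prec0.
\]
Put $P=\ell\Pi^{-1}$, $L=KP$, and $\tau_j=c_r^2\ell/(\bar\tau\gamma_j)$. Multiplying by $P$ on both sides and dividing by $\ell$ yields~\eqref{eq:lossless}. The choice of $\ell$ gives~\eqref{eq:certify}, which proves (a).

For (b), the same transformation shows that~\eqref{eq:robust} holds with $Z=P$ and $\tau=\tau_1+\tau_2$ if
\[
F+\tfrac\ell\lambda\|\bar Kz\|^2+\lambda\textstyle\sum_i(B_i\Phi)^\top\Pi(B_i\Phi)
\]
is negative definite. Here we have used $\He(B_iP)=0$. For $S_i=0$, the matrix $B_i$ maps $(w,q)$ to $(-\epsilon\Pi_w^{-1}N_i^\top q,N_iw)$, so the sum is $O(\epsilon)(\|w\|^2+\|q\|^2)$. It suffices to take $\lambda=\epsilon^{-1/2}$ with $\epsilon$ small.

In case (c), the functions $\rho^1,\dots,\rho^m$ vanish on $\bbX$ and can be omitted. Then $N_i=0$.
\end{proof}

\subsection{Every stabilizing feedback can be certified}

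We need observables that evolve almost linearly in closed loop and that separate $\bbK$ from the boundary of a larger set.

\begin{lemma}\label{lem:eigen}
Let $\kappa$ be a stabilizing feedback with $\bbK\subset\cB_\kappa$, and let $h=f+G\kappa$. There are a compact, positively invariant neighborhood $\bbD\subset\cB_\kappa$ of $\bbK\cup\{0\}$, a matrix $A_0$ with $\He(A_0)\prec0$, and constants $C>0$ and $\beta_0\in(0,1)$ with the following property. For every $\epsilon>0$ and every sufficiently large $M$, there is a smooth $\zeta:\R^n\to\R^{n+1}$ with $\zeta(0)=0$ such that
\begin{gather*}
\|\cL_h\zeta-A_0\zeta\|\le\epsilon\|\zeta\|,\\
\|x\|\le C\|\zeta\|,\qquad\|D\zeta\|\le CM
\end{gather*}
on $\bbD$, while $\|\zeta\|\le\beta_0M$ on $\bbK$ and $\|\zeta\|\ge M$ on $\partial\bbD$.
\end{lemma}
\begin{proof}
Choose linear coordinates in which $J=Dh(0)$ satisfies $\He(J)\prec0$. Choose a closed ball around the origin on which $x^\top h\le-a\|x\|^2$ with $a>0$. Transport this ball backward along the complete vector field $h/(1+\|h\|^2)$ until its interior contains $\bbK$, and call the result $\bbD$. The flow $\phi_t$ of $h$ enters $\bbD$ transversally. Hence the time $t(x)$ with $\phi_{-t(x)}(x)\in\partial\bbD$ is smooth near $\bbD\setminus\{0\}$.

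Let $l$ bound $\|Dh\|$ on a ball containing $\bbD$, and set $\psi(x)=e^{-2lt(x)}$ and $\psi(0)=0$. Then $\cL_h\psi=-2l\psi$, $\psi=1$ on $\partial\bbD$, and $\max_{\bbK}\psi<1$. Gronwall's inequality gives $\|\phi_{-t}(x)\|\le e^{lt}\|x\|$ and $\|D\phi_{-t}(x)\|\le e^{lt}$ for $t=t(x)$. The first estimate yields $\psi\le C\|x\|^2$. The second, applied to the identity $\psi=e^{-2lt}\psi\circ\phi_{-t}$ with $t$ held fixed, yields $\|D\psi\|\le C$.

Define $\zeta=(M\bar\varphi_\sigma\psi,x)$ and $A_0=\diag(-2l,J)$. Then
\[
\cL_h\zeta-A_0\zeta=\big(M\psi\,\cL_h\bar\varphi_\sigma,\ h-Jx\big).
\]
The second entry has norm at most $\epsilon\|x\|/2$ on some ball around the origin. On the rest of $\bbD$, its norm is at most $\epsilon M\psi/2$ once $M$ is large. The first entry is bounded by $CM\sigma\|x\|$. Taking $\sigma$ small after $M$ has been chosen proves the first claim. The other claims follow from the properties of $\psi$.
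\end{proof}

\begin{theorem}\label{thm:quadratic}
Let $\kappa$ be a stabilizing feedback with $\bbK\subset\cB_\kappa$. There is a compact set $\bbX$ such that, for every sufficiently small $c_r>0$, some surrogate with
\[
N=(m+3)(2n+2m+1)
\]
satisfies the quadratic bound~\eqref{eq:quad} and admits, for a suitable $Z$, a solution of the robust design~\eqref{eq:robust} that certifies $\bbK$ and has $\mu=\kappa$.

In particular,~\eqref{eq:plant} is stabilizable on $\bbK$ if and only if the robust design certifies $\bbK$ for some surrogate satisfying~\eqref{eq:quad}.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:eigen} with a small $\epsilon$ and set $\bbX=\bbD$. This gives $\zeta$ and $a>0$ with $\zeta^\top\cL_h\zeta\le-a\|x\|^2$ on $\bbX$. For $\alpha\in(0,1]$, define
\begin{gather*}
v=(\cL_G\zeta)^\top\zeta,\qquad\eta=(v,\kappa),\qquad\Psi=(\zeta,\alpha\eta),\\
\bar B^\top=\begin{bmatrix}0&\alpha^{-1}I&0\end{bmatrix},\qquad
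\bar K=\begin{bmatrix}0&0&\alpha^{-1}I\end{bmatrix}.
\end{gather*}
Thus $p=n+2m+1$, $\bar B^\top\Psi=v$, and $\bar K\Psi=\kappa$. Condition~\eqref{eq:separate} holds for small $\alpha$. For $\bar\tau,k>0$, let $S_i=0$ and
\begin{gather*}
\bar A=-\bar B\bar K-\bar\tau\bar K^\top\bar K-(\bar\tau+k)I,\\
E=\sqrt{k\bar\tau}\,I,\qquad W=\sqrt{k/(2\bar\tau)}\,I.
\end{gather*}
For $\gamma_1=\gamma_2=2$, the left-hand side of~\eqref{eq:core} equals $-2\bar\tau I$.

By~\eqref{eq:weighted}, we have $E\bar d=k\Psi+e$ with
\[
e=\cL^u\Psi-\bar B(u-\kappa)+\bar\tau(\bar K^\top\kappa+\Psi).
\]
Consequently,
\[
\|\bar d\|^2=2\|W\Psi\|^2+\tfrac2{\bar\tau}\Psi^\top e+\tfrac1{k\bar\tau}\|e\|^2.
\]
The choice of $v$ cancels the term $\zeta^\top(\cL_G\zeta)u$, so that
\[
\Psi^\top e=\zeta^\top\cL_h\zeta+\alpha^2\eta^\top\cL^u\eta+\bar\tau(\|\kappa\|^2+\|\Psi\|^2).
\]
With $C$ independent of $\bar\tau$, $\alpha$, and $k$, it follows that
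\[
\Psi^\top e\le-(a-C\bar\tau)\|x\|^2+C\alpha^2(\|x\|^2+\|u\|^2).
\]
Choosing first $\bar\tau$ and then $\alpha$ small, we obtain $\frac2{\bar\tau}\Psi^\top e\le-11\|x\|^2+\frac12\|u\|^2$. The function $e$ does not depend on $k$ and is $O(\|x\|+\|u\|)$. For large $k$, we conclude that
\[
\|\bar d\|^2\le2\|W\Psi\|^2-10\|x\|^2+\tfrac34\|u\|^2.
\]
Lemma~\ref{lem:absorb}(b) with $\delta=\frac12$ now provides the required solution and a surrogate with
\begin{equation}\label{eq:slack}
\|r\|^2\le c_r^2\big(2\|\Phi\|^2-2\|x\|^2+\|u\|^2\big).
\end{equation}
This implies~\eqref{eq:quad}. The equivalence follows with Proposition~\ref{prop:sound}.
\end{proof}

Since $\mu=\kappa$, the certified controller inherits every input constraint and performance property of $\kappa$. Thus a finite dictionary, a quadratic Lyapunov function, and a feedback that is linear in the lifted state exclude no stabilizing feedback.

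\begin{remark}\label{rem:accuracy}
Lemma~\ref{lem:absorb} shows that a small $c_r$ can be obtained by enlarging and rescaling the dictionary. A small $c_r$ alone therefore says little about prediction accuracy. A more informative quantity is the ratio between the actual residual and the residual that the design tolerates. In Theorem~\ref{thm:quadratic}, this ratio may be close to one. If it is at most $1/\sqrt2$, that is, if~\eqref{eq:quad} holds with $c_r/\sqrt2$, then the additive bound~\eqref{eq:add} holds with $c_r$. We turn to that bound next.
\end{remark}

\section{On the geometry of the certified region}\label{sec:geometry}

The robust design treats the lifted state in the bilinear term as an independent parameter. As a result, its solutions have the following \emph{frozen-parameter property}. For every $x\in\RoA$ and every $z\in\R^N\setminus\{0\}$, there is $u\in\R^m$ such that, with $\xi=P^{-1}z$,
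\begin{equation}\label{eq:frozen}
\xi^\top\big(Az+B(\Phi(x))u\big)+c_r\|\xi\|(\|z\|+\|u\|)<0.
\end{equation}
Indeed, one takes $u=L\xi$ and notes that the estimates~\eqref{eq:young} do not use any relation between $\xi$ and $\Phi(x)$. The gain-scheduled design of~\cite[Thm.~7]{source} has the same property, since it establishes the decrease for every lifted state and every value of the scheduling parameter.

\begin{theorem}\label{thm:obstruction}
Let a surrogate satisfy the additive bound~\eqref{eq:add} on $\bbX\times\R^m$, and let $P\succ0$ have the frozen-parameter property. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\cL_fV\le-aV$ on $\bbX$ for some $a>0$.
\item[(b)] There is $\xi\in\R^N$ such that $\cL_G(\xi^\top\Phi)(x)\ne0$ for all $x\in\RoA$.
\end{enumerate}
If $Df(0)$ is not Hurwitz, then $\RoA$ contains no nonempty compact set that is invariant under all of $g_1,\dots,g_m$. In particular, it then contains no zero of $G$.
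\end{theorem}
\begin{proof}
Suppose that $\xi^\top Az+c_r\|\xi\|\|z\|<0$ for all $z\ne0$, where $\xi=P^{-1}z$. Then homogeneity and~\eqref{eq:add} with $u=0$ give (a).

Otherwise, fix $z\ne0$ for which this expression is nonnegative. Then~\eqref{eq:frozen} implies
\[
\|B(\Phi(x))^\top\xi\|>c_r\|\xi\|\qquad\text{for all }x\in\RoA.
\]
Dividing~\eqref{eq:add} by $\|u\|$ and letting $\|u\|\to\infty$ shows that $\|\cL_G\Phi(x)-B(\Phi(x))\|\le c_r$. This proves (b).

If $Df(0)$ is not Hurwitz, (a) is impossible. On a compact set invariant under all $g_i$, the function $\xi^\top\Phi$ attains a maximum. There $\cL_G(\xi^\top\Phi)=0$, so by (b) the set is not contained in $\RoA$.
\end{proof}

The last conclusion involves only $f$ and $G$. It does not depend on the dictionary, the data, the estimator, or the ellipsoid used to bound the bilinear term.

\section{Converse theorems under the additive bound}\label{sec:additive}

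The obstruction can be avoided in two ways. One can make the input vector fields constant by adding integrators, or one can give up the frozen-parameter property. Both constructions lead to the same normal form.

\subsection{A high-gain normal form}

\begin{lemma}\label{lem:gain}
Fix $\bbK\subset\bbX$, constants $\theta\in[0,1)$ and $C>0$, and a matrix $A_0$ with $\He(A_0)\prec0$. Suppose that for every $\epsilon>0$ there are a smooth map $\Psi=(\zeta,y)$ with $y\in\R^m$ satisfying~\eqref{eq:separate}, a number $\Lambda\ge1$, and skew-symmetric matrices $S_i$ such that, on $\bbX\times\R^m$,
\begin{equation}\label{eq:normal}
\cL^u\Psi=\begin{bmatrix}A_0\zeta+e_\zeta\\ \Lambda(u+e_y)\end{bmatrix}+\sum_{i=1}^mu_iS_i\Psi,
\end{equation}
where
\begin{equation}\label{eq:normalbounds}
\begin{gathered}
\|e_\zeta\|\le\epsilon(\|\zeta\|+\|u\|)+C\|y\|,\\
\|e_y\|\le\theta\|u\|+C\|\Psi\|,\qquad\|x\|\le C\|\Psi\|.
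\end{gathered}
\end{equation}
Let $\gamma_1,\gamma_2$ be as in Lemma~\ref{lem:absorb}, and let $\theta\sqrt{\gamma_2}<\iota<1$. Then Lemma~\ref{lem:absorb} applies to one of these maps $\Psi$, with the same $S_i$, and yields surrogates that satisfy~\eqref{eq:add} with $\iota c_r$ in place of $c_r$.
\end{lemma}
\begin{proof}
Choose $\vartheta\in(\theta/\iota,\gamma_2^{-1/2})$ and let $\delta=(\iota-\theta/\vartheta)/2$. For $\alpha\in(0,1]$, take $\epsilon=\delta\vartheta\alpha$, $\bar\tau=\alpha^{3/2}$, and
\begin{gather*}
\bar A=\diag(A_0,0),\quad\bar B^\top=\begin{bmatrix}0&\Lambda I\end{bmatrix},\quad\bar K=-\tfrac1{\bar\tau\gamma_2}\bar B^\top,\\
E=\vartheta\diag(\alpha I,\Lambda I),\qquad W=k\diag(I,\alpha^{-1}I).
\end{gather*}
Then $\bar d=(e_\zeta/\alpha,e_y)/\vartheta$. By~\eqref{eq:normalbounds}, there is $C'$ independent of $\alpha$ with
\[
\|\bar d\|+\sqrt{5\gamma_1}\|x\|\le\big(\tfrac\theta\vartheta+\delta\big)\|u\|+C'\big(\|\zeta\|+\tfrac1\alpha\|y\|\big).
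\]
For $k=2C'/\iota$, the last term is at most $\iota\|W\Psi\|$. Hence~\eqref{eq:absorbed} implies $\|r\|\le\iota c_r(\|\Phi\|+\|u\|)$.

The matrix in~\eqref{eq:core} is block diagonal with the blocks
\begin{gather*}
\He(A_0)+\big(\vartheta^2\alpha^{1/2}+\gamma_1k^2\alpha^{3/2}\big)I,\\
\big(-\Lambda^2(\gamma_2^{-1}-\vartheta^2)\alpha^{-3/2}+\gamma_1k^2\alpha^{-1/2}\big)I.
\end{gather*}
Both are negative definite for small $\alpha$, uniformly in $\Lambda\ge1$.
\end{proof}

\subsection{Dynamic feedback with a linear surrogate}

Consider the extended system
\begin{equation}\label{eq:extended}
\dot x=f(x)+G(x)u,\qquad\dot u=\tilde u,
\end{equation}
with state $(x,u)$ and input $\tilde u$.

\begin{theorem}\label{thm:dynamic}
Let~\eqref{eq:plant} be stabilizable on $\bbK$, let $\bbU\subset\R^m$ be nonempty and compact, and let $\iota\in(0,1)$. There is a compact set $\bbX\subset\R^{n+m}$ such that, for every sufficiently small $c_r>0$, system~\eqref{eq:extended} has a surrogate with
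\[
N=3(2n+2m+1),\qquad B_1=\dots=B_m=0
\]
that satisfies the additive bound~\eqref{eq:add} with constant $\iota c_r$. For a suitable $Z$, the robust design~\eqref{eq:robust} with constant $c_r$ has a solution that certifies $\bbK\times\bbU$.
\end{theorem}
\begin{proof}
Take $\kappa$, $h$, $\bbD$, $\beta_0$, and $\zeta$ as in Lemma~\ref{lem:eigen}. Choose $b>0$ such that $\beta_0^2+b^2\|u-\kappa(x)\|^2<1$ on $\bbK\times\bbU$, and set
\begin{gather*}
\bbX=\{(x,u)\mid x\in\bbD,\ b\|u-\kappa(x)\|\le1\},\\
\Lambda=bM,\qquad y=\Lambda(u-\kappa(x)),
\end{gather*}
with $M\ge1/b$. The map $\Psi=(\zeta,y)$ has norm less than $M$ on $\bbK\times\bbU$ and at least $M$ on $\partial\bbX$.

Since $\dot x=h+Gy/\Lambda$, system~\eqref{eq:extended} has the form~\eqref{eq:normal} with $S_i=0$ and
\begin{align*}
e_\zeta&=\cL_h\zeta-A_0\zeta+D\zeta\,Gy/\Lambda,\\
e_y&=-D\kappa\,(h+Gy/\Lambda).
\end{align*}
We have $\|D\zeta\|/\Lambda\le C/b$ and $\|u\|\le C\|x\|+\|y\|$. Thus~\eqref{eq:normalbounds} holds for the extended system with $\theta=0$ and a constant that is independent of $\epsilon$. The input matrix of~\eqref{eq:extended} is constant, and so is the derivative of $\Psi$ along it. The claim follows from Lemma~\ref{lem:gain} with $\gamma_1=\gamma_2=2$ and Lemma~\ref{lem:absorb}(b),~(c).
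\end{proof}

Hence the LMI and the residual bound of~\cite{source} need no modification once the controller has $m$ internal states. In contrast to Theorem~\ref{thm:quadratic}, the ratio discussed in Remark~\ref{rem:accuracy} can be made arbitrarily small.

\subsection{Static feedback with the lossless design}

\begin{assumption}\label{ass:static}
The matrix $G(0)$ has rank $m$, and the solutions of $\dot x=f(x)$ exist for all negative times.
\end{assumption}

The second condition holds, for example, if $f$ grows at most linearly.

\begin{theorem}\label{thm:static}
Under Assumption~\ref{ass:static}, the following are equivalent.
\begin{enumerate}
\item[(i)] System~\eqref{eq:plant} is stabilizable on $\bbK$.
\item[(ii)] For some $\bbX$ and $c_r>0$, there is a surrogate that satisfies the additive bound~\eqref{eq:add} and admits a solution of the lossless design~\eqref{eq:lossless} that certifies $\bbK$.
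\item[(iii)] For some $\bbX$, statement (ii) holds for every sufficiently small $c_r>0$, with $N=(m+3)(2n+1)$.
\end{enumerate}
\end{theorem}

The idea is to use a closed-loop eigenfunction $s$ with values in $[0,1]$, together with $v=(\cL_Gs)^\top$. The input enters $\dot s$ exactly as $v^\top u$. We model its effect on $\dot v$ by $b(1-s)u$ with a large $b$, so that the bilinear terms conserve $s^2+\|v\|^2/b$. The error of this model must stay below $b\|u\|$. Away from the origin, this follows from $s>0$. Near the origin, it requires $s$ to be strictly convex in the input directions.

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Proposition~\ref{prop:sound}. We assume (i) and verify the hypotheses of Lemma~\ref{lem:gain}. They are preserved by linear changes of the coordinates $x$.

\textit{Part I: A normalized closed loop.}
Let $\kappa$ be a stabilizing feedback with $\bbK\subset\cB_\kappa$. By cutting it off outside the set $\bbD$ of Lemma~\ref{lem:eigen}, we may assume that it has compact support. Choose coordinates in which the closed-loop Jacobian $J$ satisfies $\He(J)\prec0$. After a further rotation, $x=(x_a,x_b)\in\R^{n-m}\times\R^m$, where $G_a(0)=0$ and $G_b(0)$ is invertible. For $m=n$, all blocks with index $a$ are absent.

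The upper block row $[J_{aa}\ J_{ab}]=Df_a(0)$ does not depend on the feedback. Let $l=2\|Df_a(0)\|+2$, and choose $\beta>l$ so large that
\[
J_1=\begin{bmatrix}J_{aa}&J_{ab}\\0&-\beta I\end{bmatrix}
\]
satisfies $\He(J_1)\prec0$. This is the closed-loop Jacobian for the local feedback $-G_b^{-1}(f_b+\beta x_b)$. On a small ball, both feedbacks and all their convex combinations make $\|x\|$ decay exponentially. We can thus pass smoothly from $\kappa$ to the local feedback inside this ball without changing the basin.

Call the result $\kappa$ again, and let $\phi_t$ be the flow of $h=f+G\kappa$. Since $h=f$ outside a compact set, the flow exists for all negative times. On a small closed ball $\bbB$ of radius $R$, the matrix $G_b$ is invertible and, for some $a>0$,
\begin{equation}\label{eq:local}
h_b=-\beta x_b,\quad\|h_a\|\le\tfrac l2\|x\|,\quad x^\top h\le-a\|x\|^2.
\end{equation}

\textit{Part II: Two eigenfunctions.}
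For $x\in\cB_\kappa\setminus\{0\}$, let $T(x)\in\R$ be the unique time with $\phi_{T(x)}(x)\in\partial\bbB$. It is smooth by transversality. Define
\[
s_0(x)=e^{2\beta T(x)},\qquad s_1(x)=\tfrac12e^{2\beta t}\|\phi_t(x)_b\|^2,
\]
with $s_0(0)=0$ and with any $t\ge0$ such that $\phi_t(x)\in\bbB$. By~\eqref{eq:local}, $s_1$ does not depend on $t$. It is smooth on $\cB_\kappa$ and equals $\frac12\|x_b\|^2$ on $\bbB$. Both functions satisfy $\cL_hs_j=-2\beta s_j$. The sublevel sets of $s_0$ at positive levels are images of $\bbB$ under the flow, and hence compact.

Write $x\in\bbB\setminus\{0\}$ as $x=\phi_t(x^1)$ with $\|x^1\|=R$ and $t\ge0$. Then $s_0(x)=e^{-2\beta t}$. We claim that
\begin{equation}\label{eq:s0}
e^{-\beta t}\le C\|x\|,\quad\|Ds_0\|\le Ce^{-\beta t},\quad\|D^2s_0\|\le C.
\end{equation}
Since $\|J_{aa}\|<\beta$, we have $\|e^{-J_1t'}\|\le Ce^{\beta t'}$ for $t'\ge0$. Along the backward orbit $\xi(t')=\phi_{-t'}(x)$, we have $Dh(\xi)=J_1+O(\|\xi\|)$ and $h(\xi)=(J_1+O(\|\xi\|))\xi$. Moreover, $\int_0^t\|\xi\|\,dt'\le R/a$ by~\eqref{eq:local}. Gronwall's inequality therefore gives $R\le Ce^{\beta t}\|x\|$. It also bounds the transition matrix of the backward variational equation on $[t',t'']\subset[0,t]$ by $Ce^{\beta(t''-t')}$. Thus $\|D\phi_{-t}(x)\|\le Ce^{\beta t}$, and the second variational equation gives
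\[
\|D^2\phi_{-t}(x)\|\le C\int_0^te^{\beta(t-t')}e^{2\beta t'}\,dt'\le Ce^{2\beta t}.
\]
Differentiating $s_0=e^{-2\beta t}s_0\circ\phi_{-t}$ with $t$ held fixed proves~\eqref{eq:s0}. By the product rule, the smooth function $\bar\varphi_\sigma s_0$ obeys the same derivative bounds, uniformly in $\sigma$.

\textit{Part III: Derivatives along the input vector fields.}
For $c_0,\nu>0$, let
\begin{gather*}
s_*=c_0(s_1+\nu s_0),\qquad s=c_0(s_1+\nu\bar\varphi_\sigma s_0),\\
v=(\cL_Gs)^\top,\qquad H=\cL_Gv.
\end{gather*}
All estimates in this part are uniform in small $\sigma$. On $\bbB$, \eqref{eq:s0} gives
\begin{align*}
v/c_0&=G_b^\top x_b+O(\nu e^{-\beta t}),\\
H/c_0&=G_b^\top G_b+O(\|x\|)+O(\nu).
\end{align*}
Hence, for small $\nu$, there are a ball $\bbB'\subset\bbB$ around the origin and $h_0>0$ with $\He(H)\succeq2h_0I$ on $\bbB'$. For small $\nu$, we also have
\begin{equation}\label{eq:xb}
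\|x_b\|\le C\|v\|+o(\|x\|)\qquad\text{as }x\to0.
\end{equation}
To see this, recall that $x_b=e^{-\beta t}x^1_b$. If $\|x_b^1\|\ge R/2$, then $e^{-\beta t}\le2\|x_b\|/R$. The term $O(\nu e^{-\beta t})$ can then be absorbed, and $\|x_b\|\le C\|v\|$ follows. Otherwise, the orbit starts in the cone $\|x_b\|\le\|x_a\|$. In this cone, \eqref{eq:local} shows that $\|x_a\|$ decays at a rate of at most $l<\beta$. The orbit thus stays in the cone, and $\|x_b\|\le e^{-(\beta-l)t}\|x_a\|$. Since $t\to\infty$ as $x\to0$, this proves~\eqref{eq:xb}.

Fix $\nu$, choose $c_0$ such that $s_*\le\frac12$ on $\bbK\cup\bbB$, and let $\bbX=\{x\in\cB_\kappa\mid s_*\le1\}$. This set is compact. On it, $0\le s\le1$, and $v$, $Dv$, and $H$ are bounded. We claim that there are $b\ge1$ and $\theta<1$ such that
\begin{equation}\label{eq:theta}
\|H/b-(1-s)I\|\le\theta,\qquad4\|v\|^2\le b
\end{equation}
on $\bbX$. Outside $\bbB'$, the function $s=s_*$ has a positive lower bound, and any large $b$ works. On $\bbB'$, the square of the first norm is at most
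\[
(1-s)^2-\tfrac{2h_0}b(1-s)+\tfrac C{b^2}\le\max\big\{0,1-\tfrac{2h_0}b\big\}+\tfrac C{b^2},
\]
which is less than one for large $b$. We fix $b$ and $\theta$.

\textit{Part IV: The normal form.}
Let $\epsilon\in(0,\frac12]$. Below, $C$ does not depend on $\epsilon,\varrho,M,\sigma$. For $\varrho\in(0,\epsilon]$, let
\[
\eta(x)=\varphi(x_a/\varrho^2)\,\varphi(x_b/\varrho)\,x_a.
\]
Its derivatives with respect to $x_a$ and $x_b$ are $O(1)$ and $O(\varrho)$, respectively. On its support, $G_a=O(\varrho)$. Hence
\begin{equation}\label{eq:eta}
\|\cL_G\eta\|\le C\epsilon,\qquad\|\cL_f\eta-J_{aa}\eta\|\le C\|x\|.
\end{equation}
For $M\ge\sqrt b$, define
\[
\zeta=(Ms,\eta),\qquad y=Mv/\sqrt b,\qquad\Lambda=M\sqrt b.
\]
Then $\Psi=(\zeta,y)$ has $p=n+1$ entries. A direct computation gives~\eqref{eq:normal} with $A_0=\diag(-2\beta,J_{aa})$ and
\begin{align*}
\textstyle\sum_iu_iS_i\Psi&=\sqrt b\,\big(y^\top u,\ 0,\ -\zeta_1u\big),\\
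e_y&=\cL_fv/b+\big(H/b-(1-s)I\big)u,\\
e_\zeta&=\begin{bmatrix}Mc_0\nu s_0\cL_h\bar\varphi_\sigma-\sqrt b\,y^\top\kappa\\
\cL_f\eta-J_{aa}\eta+(\cL_G\eta)u\end{bmatrix},
\end{align*}
where $\zeta_1=Ms$. The first line defines skew-symmetric matrices $S_i$.

We choose the parameters in the order $\varrho,M,\sigma$. By~\eqref{eq:xb}, we can take $\varrho$ so small that $\|x_b\|\le C\|y\|+\epsilon\|x\|$ for $\|x\|\le\varrho^2$. For these $x$, we have $\eta=x_a$ and $\cL_f\eta-J_{aa}\eta=J_{ab}x_b+O(\|x\|^2)$. Therefore,
\begin{equation}\label{eq:final}
\|x\|\le C\|\Psi\|,\quad\|\cL_f\eta-J_{aa}\eta\|\le C\epsilon\|\zeta\|+C\|y\|.
\end{equation}
Next, take $M$ so large that $\|x\|\le\epsilon Ms_*$ for all $x\in\bbX$ with $\|x\|\ge\varrho^2$. If $2\sigma\le\varrho^2$, then $s=s_*$ at these points, and~\eqref{eq:eta} shows that~\eqref{eq:final} holds on all of $\bbX$. Finally, \eqref{eq:s0} gives $|Ms_0\cL_h\bar\varphi_\sigma|\le CM\sigma\|x\|$, and we require $\sigma\le\epsilon/M$ as well.

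Together with~\eqref{eq:theta} and $\|\cL_fv\|\le C\|x\|$, these estimates give~\eqref{eq:normalbounds} with $C\epsilon$ in place of $\epsilon$. This suffices because $\epsilon$ is arbitrary. On $\bbK$, we have $\|\Psi\|^2\le M^2/2+\|x\|^2$, whereas $\|\Psi\|\ge M$ on $\partial\bbX$. Thus~\eqref{eq:separate} holds if $M$ is large.

Since $\theta<1$, there are $\gamma_2>1$ and $\iota<1$ with $\theta\sqrt{\gamma_2}<\iota$. Lemma~\ref{lem:gain} and Lemma~\ref{lem:absorb}(a) yield (iii).
\end{proof}

The resulting controller is a negative multiple of $(\cL_Gs)^\top$, which is a damping controller in the sense of~\cite{jq,sepulchre}. Its gain may be large, so Theorem~\ref{thm:static} does not address input constraints.

\begin{remark}
The rank condition cannot simply be omitted. If $G(0)=0$, then~\eqref{eq:add} gives $\|B_0\|\le c_r$, and~\eqref{eq:lossless} implies alternative (a) of Theorem~\ref{thm:obstruction}. For example, $\dot x=-x\cos x+xu$ is globally stabilized by $u=\cos x-1$, but its open-loop equilibrium $\pi/2$ lies in no region certified by~\eqref{eq:add} and~\eqref{eq:lossless}.
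\end{remark}

\subsection{Polynomial dictionaries}

The lifting~\eqref{eq:lifting} has linearly dependent entries, and its span depends on the system. Both features can be removed.

\begin{corollary}\label{cor:polynomial}
Fix a sufficiently small $c_r$ in Theorem~\ref{thm:quadratic}, Theorem~\ref{thm:dynamic}, or Theorem~\ref{thm:static}(iii). For every sufficiently large degree $d$, the conclusion holds with a lifting whose entries form a basis of the polynomials of degree at most $d$ that vanish at the origin. The dimension $N$ changes accordingly. In Theorem~\ref{thm:quadratic}, $\mu$ then approximates $\kappa$ on $\bbX$ to any prescribed accuracy instead of being equal to it.
\end{corollary}
\begin{proof}
In each case, the residual bound can be obtained with a strictly smaller constant than required. For Theorem~\ref{thm:quadratic}, this follows from~\eqref{eq:slack} and $\|\Phi\|\le C\|x\|$. For the other two, it follows from Lemma~\ref{lem:gain}.

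Keep the state entries of $\Phi$. Replace the others by polynomials that vanish at the origin and are $\epsilon$-close in $\mathcal C^1$ on a ball containing $\bbX$. By adding small multiples of distinct monomials of high degree, we can make all entries linearly independent. With the same matrices, $\Phi$ changes by $O(\epsilon\|x\|)$ and $r$ by $O(\epsilon(\|x\|+\|u\|))$. For small $\epsilon$, the residual bound and~\eqref{eq:certify} persist.

Let $d$ be at least the degree of these polynomials. Complete them to a basis, and multiply the new elements by $\delta>0$. Extend $A$ by a diagonal block $-kI$, extend $P$ and $Z$ by a block $I$, and extend $L$ and all $B_i$ by zeros. The LMI holds for large $k$. For this $k$ and small $\delta$, the residual bound and~\eqref{eq:certify} persist once more.
\end{proof}

The same perturbation argument shows that each certificate remains valid for all smooth systems with $\|\tilde f-f\|\le\epsilon\|x\|$ and $\|\tilde G-G\|\le\epsilon$ on $\bbX$, for some $\epsilon>0$.

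\section{Examples}\label{sec:examples}

\subsection{A globally stabilizable scalar system}

Consider
\[
\dot x=x\cos(2x)+u\cos x.
\]
The feedback $\kappa(x)=-2x\cos x$ gives $\dot x=-x$. However, $f'(0)=1$ and $G(\pm\pi/2)=0$. A certified region is connected, since it contains the closed-loop trajectory from each of its points to the origin. Under the additive bound, Theorem~\ref{thm:obstruction} therefore confines the robust and the gain-scheduled designs to $(-\pi/2,\pi/2)$ for every dictionary.

Assumption~\ref{ass:static} holds. By Theorem~\ref{thm:static}, the lossless design certifies any compact interval under the same bound with $12$ observables. Under the quadratic bound, Theorem~\ref{thm:quadratic} recovers $\kappa$ itself from the robust design with $20$ observables.

\subsection{Inverted pendulum with an accelerated pivot}

Consider
\[
\dot x_1=x_2,\qquad\dot x_2=\sin x_1-u\cos x_1.
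\]
The origin is open-loop unstable, and $G$ vanishes when the pendulum is horizontal. Under the additive bound, every region certified by the robust or the gain-scheduled design thus lies in the strip $|x_1|<\pi/2$.

The feedback $\kappa(x)=2x_2+4\sin(x_1/2)$ is stabilizing, with the double closed-loop eigenvalue $-1$. It vanishes on the curve $x_2=-2\sin(x_1/2)$, $|x_1|<2\pi$, along which the uncontrolled pendulum converges to the origin. Hence $\cB_\kappa$ is an open set containing this curve, including the hanging state $(\pi,-2)$. By Theorems~\ref{thm:dynamic} and~\ref{thm:static}, any compact subset of $\cB_\kappa$ can be certified under the additive bound. The lossless design needs at most $20$ observables, and the robust design with one integrator at most $21$.

\section{Conclusion}\label{sec:conclusion}

We proved converse theorems for Koopman-based feedback design for smooth control-affine systems, with residual bounds that hold for all inputs. Under the quadratic bound, the LMI of~\cite{source} reproduces every smooth exponentially stabilizing feedback and certifies any compact subset of its basin. Under the additive bound, it faces a geometric obstruction that is independent of the dictionary. Integrators remove this obstruction for every stabilizable system, and the lossless design removes it under Assumption~\ref{ass:static}. No invariant dictionary is needed, and the number of observables depends only on $n$ and $m$.

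The surrogates constructed here use a known stabilizing feedback and widely separated scales. The main open problem is to find such surrogates from data, with bounds on their conditioning. It also remains open whether backward completeness is needed in Theorem~\ref{thm:static}, and we have not treated discrete time.

\end{document}
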